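# Design of penalty functions for nonlinear optimal control under nonregular mixed constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper studies which interior penalty functions keep the solutions of a penalized optimal control problem uniformly away from the constraints. The dynamics is nonlinear, the control set is compact, the data are Lipschitz in the state, and the final state is free. The constraints may mix state and input, with no rank or convexity condition. For constraints that are Lipschitz in time, a log-convex penalty $\gamma$ makes all finite-cost local minimizers of all such problems strictly interior if and only if $\int_0^1\gamma(s)ds=+\infty$. No constraint qualification is needed, and log-convexity cannot be replaced by convexity. For $L^1$-local minimizers satisfying a Slater-type qualification, the exact condition on a convex penalty is $\gamma(0^+)=+\infty$. Both criteria are extended to Hölder time dependence. When the constraints are only measurable in time, a suitable penalty is constructed from the system.**

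## I. INTRODUCTION

This paper is concerned with the choice of penalty functions that turn a *constrained* optimal control problem into problems with no active constraint. In finite dimension, any penalty that diverges at the boundary does this. In optimal control the penalty is integrated over time, and a trajectory may touch the boundary at finite cost.

Interiority was assumed in early work such as [2]. Bonnans and Guilbaud [3] proved it for input bounds and the logarithmic penalty. Malisani, Chaplais and Petit [1, Theorem 4] proved it for single-input single-output linear systems with input and output bounds, using power penalties. They assume that the penalized problem has a unique solution, that a strictly interior control exists, and that the unknown solution approaches its input bounds at a polynomial rate. Nonlinear systems with separate state and input constraints were treated in [4]. For partial differential equations, Schiela [7] obtained strict feasibility from the Hölder continuity of the state; see also [8].

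The closest results are those of Malisani [5], [6], who proves interiority for the logarithmic penalty with pure state constraints and mixed state-input constraints. In [6] the data are $C^2$, the running cost and the mixed constraints are convex in the input, and Robinson's qualification holds. In addition, the mixed constraints are *regular*: the input gradients of the nearly active ones are uniformly linearly independent [6, Assumption 2.8]. Regularity already fails when a scalar input and an output $y=Cx+Du$ saturate together. Nonregular constraints have a theory of necessary conditions [9], [10], but we know of no general interiority theorem for them.

Here regularity and convexity are both removed. The control set is compact, the data are Lipschitz in the state, and the final state is free. For constraints that are $\theta$-Hölder in time, we obtain the following necessary and sufficient conditions for a penalty to work on every such problem.

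| Finite-cost minimizers | Penalties | Condition | Case $\gamma(s)=s^{-p}$, $p>0$ |
|---|---|---|---|
| all local minimizers | log-convex | $\int_0^1\gamma(r^\theta)dr=\infty$ | $p\ge1/\theta$ |
| qualified $L^1$-local minimizers | convex | $\int_0^1\lvert\gamma'(r^\theta)\rvert dr=\infty$ | $p\ge1/\theta-1$ |

The first line is the main result. Its proof cannot rest on the divergence of the cost alone. The slack of a mixed constraint is merely measurable, so it can have essential infimum zero at finite cost, however fast the penalty grows. Moreover, without qualification there may be no variation that moves the whole trajectory inward.

We therefore truncate the penalty, an idea used numerically by Hauser and Saccon [11], and apply Ekeland's principle [12]. Needle variations then give a bound on the penalty that is independent of the truncation. The bound comes from a Bihari-type inequality [14], in the spirit of the Tonelli–Morrey conditions of the calculus of variations [13].

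Section II presents the problems and two conditions under which they are equivalent. Section III proves this equivalence, and Section IV shows how to meet the conditions. The main results are in Section V. Section VI gives the examples proving necessity, and Section VII concludes.

## II. PRESENTATION OF THE PROBLEM

### A. Constrained optimal control problem and notations

Let $U\subset\mathbb R^m$ be nonempty and compact, and let $\mathcal U$ be the set of measurable functions $u:[0,1]\to U$. We consider

$$\min_{u\in\mathcal U}\Big[J(u)=\varphi(x^u(1))+\int_0^1\ell(t,x^u,u)\,dt\Big] \tag{1}$$

where $\dot x^u=f(t,x^u,u)$ and $x^u(0)=x_0\in\mathbb R^n$, under the constraints

$$g_i^u(t)\triangleq g_i(t,x^u(t),u(t))\ge0\quad\text{a.e.},\qquad i=1,\dots,N.$$

The following assumption holds throughout.

*Assumption 1:* The functions $f,\ell,g_i$ are measurable in $t$ and continuous in $(x,u)$. Each $u\in\mathcal U$ has a unique trajectory on $[0,1]$, and all trajectories lie in a compact set $X$. On $[0,1]\times X\times U$, the functions $f,\ell,\varphi,g_i$ are bounded by some $L\ge1$ and are $L$-Lipschitz in $x$. The constraints are scaled so that $g_i\le1$ there.

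The next one is used only where stated.

*Assumption 2 (exponent $\theta\in(0,1]$):* On $X\times U$, $|g_i(t,x,u)-g_i(s,x,u)|\le L|t-s|^\theta$ for all $t,s$ and $i$.

Let $W(\beta)=\{u\in\mathcal U: g_i^u\ge\beta\text{ a.e. for all }i\}$. A control is *strictly interior* if it belongs to $W(\beta)$ for some $\beta>0$.

We equip $\mathcal U$ with the distance $d(u,v)=\operatorname{meas}\{u\ne v\}$, for which it is complete [12]. *Local minimizer* refers to this distance unless otherwise stated. Since $U$ is bounded, every $L^1$-local minimizer is a local minimizer in this sense.

Gronwall's lemma gives $\|x^u-x^v\|_\infty\le2Le^Ld(u,v)$. Hence, with $\Lambda=6L^2e^L$ and for all $t$ and $w\in U$,

$$|J(u)-J(v)|\le\Lambda d(u,v),\qquad |g_i(t,x^u(t),w)-g_i(t,x^v(t),w)|\le\Lambda d(u,v). \tag{2}$$

The best slack available along a trajectory is the measurable function

$$\sigma^u(t)\triangleq\max_{w\in U}\min_i g_i(t,x^u(t),w)\ \ge\ \min_i g_i^u(t).$$

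The same max-min function is used in [15] to study admissible sets.

### B. Presentation of the penalized problems

A *penalty* is a convex $C^1$ function $\gamma:(0,1]\to(0,\infty)$ with $\gamma'<0$. It is extended by $\gamma(0)=\gamma(0^+)$ and by $+\infty$ on $(-\infty,0)$. It is a *barrier* if $\gamma(0)=+\infty$. It is *log-convex* if $|\gamma'|/\gamma$ is nonincreasing. The functions $s^{-p}$, $e^{1/s}$ and $1-\log s$ are log-convex barriers.

For $\epsilon>0$, the penalized cost is

$$K_\epsilon(u)=J(u)+\epsilon\int_0^1\Gamma^u dt,\qquad \Gamma^u\triangleq\sum_i\gamma(g_i^u).$$

For $\delta\in(0,1]$, let $\gamma_\delta$ equal $\gamma$ on $[\delta,1]$ and equal the tangent of $\gamma$ at $\delta$ on $(-\infty,\delta]$. Define $\Gamma_\delta^u$ and $K_{\epsilon,\delta}$ with $\gamma_\delta$ in place of $\gamma$. Then $-2L\le K_{\epsilon,\delta}\le K_\epsilon$. The cost $K_{\epsilon,\delta}$ is finite and $d$-continuous on all of $\mathcal U$, so its minimization does not involve the constraints $g_i\ge0$.

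We call $\gamma$ *suitable* for a problem if the following hold for every $\epsilon>0$.

**(E1)** Every local minimizer of $K_\epsilon$ with finite cost is strictly interior.

**(E2)** If $K_\epsilon\not\equiv+\infty$, there is $\beta\in(0,1]$ such that, for all $\delta\in(0,\beta]$, the problems

$$\min_{\mathcal U}K_\epsilon,\qquad\min_{W(\beta)}K_\epsilon,\qquad\min_{\mathcal U}K_{\epsilon,\delta}$$

have the same infimum and the same, possibly empty, set of solutions.

For a barrier $\gamma$ and $P\ge\gamma(1)$, define

$$\omega(P)=\max\Big\{\frac{|\gamma'(s)|}{\gamma(s)}:\gamma(s)\le P\Big\},\qquad H(P)=\int_{\gamma(1)}^P\frac{dp}{\omega(p)}.$$

The function $\omega$ is positive, continuous and nondecreasing, so $H$ is $C^1$, increasing and concave.

*Theorem 1:* A barrier $\gamma$ is suitable if it satisfies the two conditions below.

**(O)** $H(P)\to+\infty$ as $P\to+\infty$.

**(S)** For every $M>0$ there is $\alpha\in(0,1]$ such that, for all $u\in\mathcal U$,

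$$\int_0^1\gamma(\max\{\sigma^u,\alpha\})\,dt\le M\quad\Longrightarrow\quad\sigma^u\ge\alpha\ \text{ a.e.}$$

Condition (S) says that an input value with uniform slack is available along any trajectory of bounded cost. The Osgood-type condition (O) ensures that an optimal input also keeps a uniform slack.

## III. FROM FINITE COST TO STRICT INTERIORITY

### A. A bound independent of the truncation

*Proposition 1:* Let $\gamma$ be a barrier satisfying (O). Given $\epsilon,\kappa,M>0$ and $\alpha\in(0,1]$, define $P_0$ and $\beta\in(0,\alpha]$ by

$$P_0=N\gamma(\alpha)+\frac{\Lambda+\kappa}{\epsilon},\qquad H(\gamma(\beta))=H(P_0)+\Lambda M. \tag{3}$$

Let $\delta\in(0,\beta]$. Suppose that $v\in\mathcal U$ satisfies $\sigma^v\ge\alpha$ a.e., $\int_0^1\Gamma_\delta^v\,dt\le M$, and

$$K_{\epsilon,\delta}(v)\le K_{\epsilon,\delta}(v')+\kappa\,d(v,v')\quad\text{for all }v'\in\mathcal U. \tag{4}$$

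Then $v\in W(\beta)$.

*Proof:* See Appendix A. ∎

### B. Deviation method

*Proposition 2:* Let $\gamma$ be a barrier satisfying (O) and (S). Let $\epsilon,\kappa>0$ and $\bar K\ge0$. There is $\beta\in(0,1]$ with the following property. For every $\delta\in(0,\beta]$ and every $u\in\mathcal U$ with $K_{\epsilon,\delta}(u)\le\bar K$, some $v\in W(\beta)$ satisfies

$$K_\epsilon(v)+\kappa\,d(u,v)\le K_{\epsilon,\delta}(u). \tag{5}$$

*Proof:* Set $M=(\bar K+2L)/\epsilon$. Take $\alpha$ from (S) and $\beta$ from (3). The cost $K_{\epsilon,\delta}$ is continuous and bounded below on a complete metric space. Ekeland's principle ([12], [16, Theorem 3.3.1]) thus gives $v\in\mathcal U$ satisfying (4) and

$$K_{\epsilon,\delta}(v)+\kappa\,d(u,v)\le K_{\epsilon,\delta}(u).$$

Since $J\ge-2L$, we have $\int_0^1\Gamma_\delta^v\,dt\le M$. Since $\gamma_\delta$ is positive and decreasing, and $\delta\le\alpha$,

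$$\Gamma_\delta^v\ge\gamma_\delta(\sigma^v)\ge\gamma(\max\{\sigma^v,\alpha\}).$$

By (S), $\sigma^v\ge\alpha$ a.e. Proposition 1 gives $v\in W(\beta)$. On this set $K_{\epsilon,\delta}=K_\epsilon$, which proves (5). ∎

### C. Proof of Theorem 1

Let $u$ have finite cost and minimize $K_\epsilon$ on the closed ball of radius $r$ around $u$. Apply Proposition 2 with $\bar K=\max\{K_\epsilon(u),0\}$ and $\kappa=(\bar K+2L)/r$. Then (5) gives $d(u,v)\le r$, so $K_\epsilon(v)\ge K_\epsilon(u)\ge K_{\epsilon,\delta}(u)$. By (5) again, $u=v\in W(\beta)$. This is (E1).

Now take $\kappa=1$ and $\bar K>\max\{\inf K_\epsilon,0\}$. Proposition 2 gives the last inequality in

$$\inf_{\mathcal U}K_{\epsilon,\delta}\le\inf_{\mathcal U}K_\epsilon\le\inf_{W(\beta)}K_\epsilon\le\inf_{\mathcal U}K_{\epsilon,\delta}.$$

If $u$ solves one of the three problems, then $K_{\epsilon,\delta}(u)$ equals the common infimum, and (5) forces $u=v\in W(\beta)$. The costs agree on $W(\beta)$, so $u$ solves all three. This is (E2). ∎

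## IV. PENALTIES SATISFYING THE TWO CONDITIONS

Let $G(s)=\int_s^1\gamma(r)dr$.

*Lemma 1:* Let $\gamma$ be a barrier.

(i) If $\gamma$ is log-convex, then $H(\gamma(s))=G(s)$. In particular (O) is equivalent to $\int_0^1\gamma=\infty$.

(ii) If $\gamma(s)\ge c_0/s$ for some $c_0>0$, then (O) holds.

*Proof:* (i) Log-convexity gives $\omega(\gamma(r))=|\gamma'(r)|/\gamma(r)$. Substitute $p=\gamma(r)$ in the definition of $H$.

(ii) Suppose that $H$ is bounded. As $\omega$ is nondecreasing, the numbers $\nu_k=2^k/\omega(2^k)$, defined for large $k$, are summable. Define $z_k$ by $\gamma(z_k)=2^k$, so that $z_k\to0$. Let $s_k\in[z_k,1]$ attain the maximum defining $\omega(2^k)$. Then

$$|\gamma'(s_k)|=\omega(2^k)\gamma(s_k)\ge\frac{2^kc_0}{\nu_ks_k}.$$

By convexity, $2^{k+1}=\gamma(z_{k+1})\ge|\gamma'(s_k)|(s_k-z_{k+1})$. For large $k$ it follows that

$$z_{k+1}\ge(1-2\nu_k/c_0)s_k\ge(1-2\nu_k/c_0)z_k.$$

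Since $\sum\nu_k<\infty$, this contradicts $z_k\to0$. ∎

The next lemma applies to $\sigma^u$ the argument used for the state in [1, Lemma 3] and [7].

*Lemma 2:* Let Assumption 2 hold, and set $r_0=(4L^2)^{-1/\theta}$. Then $\sigma^u$ is continuous. If $a\in[0,1/2]$ and $\min\sigma^u\le a$, then every nonincreasing $\zeta:(-\infty,1]\to[0,\infty]$ satisfies

$$\int_0^1\zeta(\sigma^u(t))\,dt\ge r_0\int_0^1\zeta(a+r^\theta/2)\,dr. \tag{6}$$

Consequently, (S) holds if $\int_0^1\gamma(r^\theta)dr=\infty$.

*Proof:* Since $|\dot x^u|\le L$, the functions $t\mapsto g_i(t,x^u(t),w)$ are $\theta$-Hölder with constant $2L^2$. The same is then true of $\sigma^u$. Let $\sigma^u(t_0)\le a$. As $r_0\le1/4$, for one choice of sign the times $t_0\pm r_0r$, $r\in[0,1]$, lie in $[0,1]$. At these times $\sigma^u\le a+r^\theta/2$, which gives (6).

Now take $a=\alpha$ and $\zeta=\gamma(\max\{\cdot,\alpha\})$. By monotone convergence, the right side of (6) tends to infinity as $\alpha\downarrow0$. Any $\alpha$ for which it exceeds $M$ satisfies (S). ∎

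Without time regularity, compactness replaces the Hölder estimate.

*Lemma 3:* There is a real-analytic log-convex barrier $\gamma(s)\ge1/s$ satisfying (S). It depends only on $f$, $x_0$, $U$ and the $g_i$.

*Proof:* The trajectories are bounded and equi-Lipschitz, and $\|\sigma^u-\sigma^v\|_\infty\le L\|x^u-x^v\|_\infty$. By the Arzelà–Ascoli theorem, $\{\sigma^u:u\in\mathcal U\}$ is totally bounded in $L^\infty$.

For $k\ge2$, let $\Sigma_k$ be the set of those $\sigma^u$ with $\operatorname{meas}\{\sigma^u<2^{-k}\}>0$. Cover $\Sigma_k$ by finitely many balls of radius $2^{-k}$ centered in $\Sigma_k$. Taking the least of these measures over the centers, we obtain $m_k>0$ such that

$$\operatorname{meas}\{\sigma<2^{1-k}\}\ge m_k\quad\text{for all }\sigma\in\Sigma_k.$$

If $\Sigma_k$ is empty, set $m_k=1$. Choose integers $n_k\ge1$ with $(k/m_k)2^{-n_k}\le2^{-k}$, and set

$$\gamma(s)=\frac1s+\sum_{k\ge2}\frac{k}{m_k}\Big(\frac{2^{1-k}}{s}\Big)^{n_k}. \tag{7}$$

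The series converges locally uniformly on $\mathbb C\setminus\{0\}$, and a sum of log-convex functions is log-convex. For $\sigma\in\Sigma_k$,

$$\int_0^1\gamma(\max\{\sigma,2^{-k}\})\,dt\ge m_k\gamma(2^{1-k})\ge k.$$

Hence (S) holds with $\alpha=2^{-k}$ for any $k>\max\{M,1\}$. ∎

## V. MAIN RESULTS

### A. Penalty design

*Theorem 2:*

(i) Let $\theta\in(0,1]$. A log-convex penalty $\gamma$ is suitable for every problem satisfying Assumptions 1 and 2 if and only if

$$\int_0^1\gamma(r^\theta)\,dr=+\infty. \tag{8}$$

If (8) fails, there is such a problem whose unique global penalized minimizer is not strictly interior for any $\epsilon\in(0,1]$, although it is an $L^\infty$ limit of strictly interior controls. For $\theta=1$ this problem has $C^\infty$ data.

(ii) For $\theta=1$, any penalty with $\gamma(s)\ge c_0/s$ for some $c_0>0$, log-convex or not, is suitable for every problem satisfying Assumptions 1 and 2.

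(iii) Under Assumption 1 alone, the penalty (7) is suitable.

*Proof:* Since $\gamma(r)\ge\gamma(r^\theta)$, condition (8) implies $\int_0^1\gamma=\infty$. Thus $\gamma$ is a barrier, and Lemma 1(i) and Lemma 2 give (O) and (S). In case (ii), use Lemma 1(ii) and Lemma 2. In case (iii), use Lemma 1(ii) and Lemma 3. Theorem 1 applies in each case. The problem showing that (8) is necessary is built in Section VI-A. ∎

For Lipschitz constraints, the inverse barrier $1/s$ is therefore always suitable, while the logarithmic barrier is not. Section VI also shows that (i) is false for general convex penalties, and that the penalty in (iii) must depend on the system.

### B. Size of the margin and convergence

*Proposition 3:* Let Assumption 2 hold with $\theta=1$. Let $\gamma$ be log-convex with $\int_0^1\gamma=\infty$, and let some control have finite penalized cost. There is a constant $C$ such that, for all $\epsilon\in(0,1]$, (E2) holds with $G(\beta)\le C/\epsilon$. Moreover, as $\epsilon\downarrow0$, $\inf K_\epsilon$ tends to the infimum $J^\circ$ of $J$ over strictly interior controls.

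Thus $\beta\ge e^{-C/\epsilon}$ for $\gamma(s)=1/s$. For $\gamma(s)=s^{-p}$ with $p>1$, the margin is at least a positive multiple of $\epsilon^{1/(p-1)}$.

*Proof:* In Section III-C, $\bar K$ can be chosen independent of $\epsilon\le1$, so $M=O(1/\epsilon)$. For $\theta=1$, the lower bound used to prove (S) in Lemma 2 is at least $(G(\alpha)-G(1/2))/(2L^2)$. We may therefore take $G(\alpha)=G(1/2)+2L^2(M+1)$.

The function $p\mapsto H(\gamma(1)+p)$ is concave and vanishes at $0$. It is thus subadditive and bounded by $p/\omega(\gamma(1))$. By (3) and Lemma 1(i),

$$G(\beta)\le NG(\alpha)+\frac{(N-1)\gamma(1)+(\Lambda+1)/\epsilon}{\omega(\gamma(1))}+\Lambda M=O(1/\epsilon).$$

Finally, (E2) and $\gamma>0$ give $\inf K_\epsilon\ge J^\circ$, while $K_\epsilon(u)\to J(u)$ for every strictly interior $u$. ∎

### C. Qualified minimizers

A control $u\in W(0)$ is *qualified* if there are $c\in(0,1]$, $C_0\ge0$ and controls $u_\lambda\in\mathcal U$, defined for small $\lambda>0$, such that $u_\lambda\to u$ in $L^1$ as $\lambda\downarrow0$ and

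$$J(u_\lambda)\le J(u)+C_0\lambda,\qquad g_i^{u_\lambda}\ge(1-\lambda)g_i^u+\lambda c\quad\text{a.e., for all }i. \tag{9}$$

This holds in two standard cases. Neither requires regular mixed constraints.

- *Slater's condition.* The set $U$ is convex, $f$ is affine in $(x,u)$, the $g_i$ are concave in $(x,u)$, $\ell$ is also uniformly Lipschitz in $u$, and some $u_0\in W(c)$ exists. Take $u_\lambda=(1-\lambda)u+\lambda u_0$, which is the deviation used in [1].

- *Robinson's condition.* The data are $C^1$ in $(x,u)$, with derivatives bounded and uniformly continuous on bounded sets, uniformly in $t$. The values of $u$ lie in a compact subset of the interior of $U$; input bounds may be included among the $g_i$. Let $z^v$ solve $\dot z=\partial_xf\,z+\partial_uf\,v$, $z(0)=0$, along $(x^u,u)$. For some $v_0\in L^\infty$ and all $i$,
$$g_i^u+\partial_xg_i\,z^{v_0}+\partial_ug_i\,v_0\ge2c\quad\text{a.e.} \tag{10}$$
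A first order expansion gives (9) for $u_\lambda=u+\lambda v_0$.

*Theorem 3:* For $\theta\in(0,1]$ and a penalty $\gamma$, the following are equivalent.

(a) $\int_0^1|\gamma'(r^\theta)|\,dr=+\infty$.

(b) For every problem satisfying Assumptions 1 and 2 and every $\epsilon>0$, each qualified $L^1$-local minimizer of $K_\epsilon$ with finite cost is strictly interior.

For $\theta=1$, (a) means that $\gamma$ is a barrier. Such minimizers then satisfy $\Gamma^u\le C(1+1/\epsilon)$ a.e., where $C$ depends only on $L,N,\gamma,c,C_0$.

*Proof:* See Appendix B for sufficiency and the bound, and Section VI-A for necessity. ∎

Terminal constraints can be added in this case.

*Corollary 1:* Let Assumption 2 and (a) hold. Let $u$ be an $L^1$-local minimizer of $K_\epsilon$ with finite cost under the additional constraint $\Psi(x^u(1))=0$, where $\Psi:\mathbb R^n\to\mathbb R^k$ is $C^1$. Suppose that $v\mapsto\Psi'(x^u(1))z^v(1)$ maps $L^\infty$ onto $\mathbb R^k$, and that Robinson's condition above holds with $v_0$ in the kernel of this map. Then $u$ is strictly interior.

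*Proof:* See Appendix C. ∎

For a fixed initial state, this gives the interiority conclusion of [6] without regularity of the mixed constraints and without convexity in the input. The convergence of multipliers, which is also established in [6], is not studied here.

### D. The linear case

The problem of [1] corresponds to $U=[-1,1]$, $f=A(t)x+B(t)u$, $g_1=1-(C(t)x)^2$ and $g_2=1-u^2$. Theorem 2(iii) provides suitable penalties for all $A,B,C\in L^\infty$. Neither the uniqueness assumption nor the touching assumption of [1] is needed, and a feedthrough term $D(t)u$ with $D\in L^\infty$ may be added to the output.

The explicit penalties of [1] are $\gamma(s)=(s^{-1/2}-1/2)^\nu$, with $\nu>2$ for the output and an input exponent that depends on the unknown solution. They are log-convex, because $\gamma/|\gamma'|=(2s-s^{3/2})/\nu$ increases on $(0,1]$. By Theorem 2, they are suitable for all nonlinear problems with $\theta=1$ exactly when $\nu\ge2$.

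In the linear case, if $C$ and $D$ are Lipschitz and a strictly interior control exists, Theorem 3 gives interiority for every $\nu>0$. The input and output exponents may differ, by the remark at the end of Appendix B.

## VI. EXAMPLES

### A. Necessity of the two integral conditions

Let $U=[-1,1]^2$, $\dot x=u_1$, $x(0)=0$, and consider the single constraint

$$g(t,x,u)=\psi(x)+b(t)u_2,\qquad b(t)=\tfrac12\operatorname{sign}(t-\tfrac12)\,|t-\tfrac12|^\theta.$$

Here $\psi$ will be smooth, with $\psi(0)=0$ and $\psi\le1/2$ on $X=[-1,1]$. Assumptions 1 and 2 hold for the two costs used below.

The control $u^*=(0,\operatorname{sign}b)$ has slack $|b|$, so it is not strictly interior. If $\psi>0$ on $(0,1]$, the controls $(\eta,\operatorname{sign}b)$ with $0<\eta\le1$ are strictly interior, and they tend to $u^*$ in $L^\infty$ as $\eta\downarrow0$. When $\gamma(|b|)$ is integrable, $u^*$ has finite cost, and we set

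$$\Delta(a)=\int_0^1\big[\gamma(|b|)-\gamma(a+|b|)\big]dt,\qquad 0\le a\le\tfrac12.$$

The function $\Delta$ is nondecreasing, and $\Delta(0^+)=0$.

*1) Theorem 2(i):* If (8) fails, then $\gamma(|b|)$ is integrable. Choose a decreasing sequence $a_k\in(0,1/2]$ with $\Delta(a_k)\le4^{-k}/2$. Let $\chi(s)=e^{-1/s}$ for $s>0$ and $\chi(s)=0$ otherwise, and set

$$\psi(x)=\sum_{k\ge1}2^{-k}a_k\,\chi(x^2-4^{-k}),\qquad J(u)=\int_0^1u_1^2\,dt.$$

The function $\psi$ is $C^\infty$, even, nondecreasing in $|x|$, and positive away from $0$. Only indices with $4^{-k}<r^2$ contribute to $\psi(r)$, so $\Delta(\psi(r))\le r^2/2$.

For $u\in\mathcal U$, let $r=\|u_1\|_{L^2}$. Then $|x^u|\le r$ and $g^u\le\psi(r)+|b|$. For $\epsilon\le1$,

$$K_\epsilon(u)-K_\epsilon(u^*)\ge r^2-\epsilon\Delta(\psi(r))\ge r^2/2.$$

When $r=0$, strict monotonicity of $\gamma$ makes $u_2=\operatorname{sign}b$ the only optimal choice. Hence $u^*$ is the unique global minimizer. For $\theta=1$, $b$ is affine and all the data are $C^\infty$.

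*2) Theorem 3:* If (a) fails, then $Q=\int_0^1|\gamma'(|b|)|dt$ is finite. Since $\gamma(s)\le\gamma(1)+|\gamma'(s)|$, the function $\gamma(|b|)$ is integrable. Convexity gives $\Delta(a)\le Qa$.

Take $\psi(x)=x/2$ and $J(u)=Q\int_0^1|u_1|dt$. With $r=\|u_1\|_{L^1}$ and $\epsilon\le1$,

$$K_\epsilon(u)-K_\epsilon(u^*)\ge Qr-\epsilon\Delta(r/2)\ge Qr/2.$$

So $u^*$ is a global minimizer, and it is qualified by Slater's condition.

*3) Continuous data:* Given any penalty, let $\rho(s)$ be the multiple of $s/(1+|\gamma'(s)|)^2$ with $\rho(1/2)=1/2$. With $\rho(0)=0$, it is an increasing homeomorphism of $[0,1/2]$. Replace $b$ by the function $b(1/2\pm r)=\pm\rho^{-1}(r)$. Then $|\gamma'(|b(t)|)|=O(|t-1/2|^{-1/2})$, so $Q<\infty$ and case 2 applies. Thus no single penalty is suitable for all constraints that are continuous in time, even with linear dynamics and Slater's condition.

### B. Log-convexity cannot be replaced by convexity

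For pure state constraints, $\sigma^u=\min_ig_i^u$. If $\theta=1$ and $\int_0^1\gamma=\infty$, Lemma 2 then shows that every finite-cost control is strictly interior. With a mixed constraint, this can fail even for a global minimizer.

Let $s_0=1$ and $s_j=4^{-j-3}s_{j-1}$. Choose a continuous nonincreasing function $q$ on $(0,1]$ such that

$$q(s_j)=s_j^{-2},\qquad\int_{s_{j+1}}^{s_j}q(s)\,ds\le2/s_j\qquad(j\ge0).$$

It suffices to keep $q=s_j^{-2}$ on $[s_{j+1},s_j]$ outside a thin layer at the left end. The function $\gamma(s)=1+\int_s^1q$ is a penalty, and

$$\int_0^1\gamma\,ds\ge\int_0^1sq(s)\,ds\ge\sum_j\frac{s_j^2-s_{j+1}^2}{2s_j^2}=+\infty.$$

For $j\ge1$, let $A_j=4/s_{j-1}$, $\tau_j=32s_j$ and $I_j=[\tau_j,2\tau_j]$. These intervals are disjoint and lie in $[0,1/4]$. Moreover,

$$\gamma(s_j)\le A_j,\qquad\tau_jq(s_j)=8A_{j+1},\qquad A_j\tau_j=2\cdot4^{-j}. \tag{11}$$

Let $b$ equal $s_j$ on $I_j$, be affine between consecutive intervals and constant after $I_1$, with $b(0)=0$. This function is Lipschitz. With $I=\bigcup_jI_j$ and $U=\{0,1\}$, consider

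$$\dot x=\mathbf 1_I(t)u,\quad x(0)=0,\quad J(u)=12x^u(1),\quad g=u+(1-u)(b(t)-x).$$

Assumptions 1 and 2 hold with $X=[0,1]$ and $\theta=1$. Also $\sigma^u\equiv1$ for every $u$.

Let $u^*=0$ on $I$ and $u^*=1$ elsewhere. Its cost is finite by (11). Its slack on $I_j$ is $s_j$, so it is not strictly interior. We show that it is a global minimizer for $\epsilon\le1$.

For $u\in\mathcal U$, let $e_j=\operatorname{meas}\{t\in I_j:u(t)=1\}$. Outside $I$, the penalty of $u^*$ is already minimal. On the part of $I_j$ where $u=1$, the penalty decreases by at most $A_j$. On the rest of $I_j$ we have $x^u\ge e_{j+1}$, so by convexity it increases by at least $q(s_j)e_{j+1}$. Set

$$S=\sum_jA_je_j<\infty,\qquad R_j=(\tau_j-e_j)q(s_j)e_{j+1}.$$

Then

$$K_\epsilon(u)-K_\epsilon(u^*)\ge12\sum_je_j+\epsilon\Big(\sum_jR_j-S\Big). \tag{12}$$

If $e_j\le\tau_j/2$, then (11) gives $A_{j+1}e_{j+1}\le R_j/4$. Otherwise it gives $A_{j+1}e_{j+1}\le A_j\tau_j/4\le A_je_j/2$. Summing over $j$,

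$$S-A_1e_1\le\tfrac14\sum_jR_j+\tfrac12S.$$

Since $A_1=4$, this reads $S\le8e_1+\frac12\sum_jR_j$. The right side of (12) is therefore nonnegative.

## VII. CONCLUSIONS AND FUTURE WORKS

Under Assumption 1, one can always choose a penalty whose finite-cost local minimizers are strictly interior, without regularity, convexity or qualification of the constraints. For constraints that are Hölder in time, the required growth is determined exactly among log-convex penalties, and among all convex penalties when the minimizer is qualified.

Two questions are left open. The first is the exact criterion for general convex penalties without qualification: for $\theta=1$, the bound $\gamma(s)\ge c_0/s$ is sufficient, and $\int_0^1\gamma=\infty$ is necessary but not sufficient. The second is whether the multipliers $\epsilon|\gamma'(g_i^u)|$ converge to those of the nonregular minimum principle [9].

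## REFERENCES

[1] P. Malisani, F. Chaplais, and N. Petit, "Design of penalty functions for optimal control of linear dynamical systems under state and input constraints," *Proc. 50th IEEE Conference on Decision and Control and European Control Conference*, 2011.

[2] L. Lasdon, A. Waren, and R. Rice, "An interior penalty method for inequality constrained optimal control problems," *IEEE Transactions on Automatic Control*, vol. 12, pp. 388–395, 1967.

[3] J. F. Bonnans and T. Guilbaud, "Using logarithmic penalties in the shooting algorithm for optimal control problems," *Optimal Control Applications and Methods*, vol. 24, pp. 257–278, 2003.

[4] P. Malisani, F. Chaplais, and N. Petit, "An interior penalty method for optimal control problems with state and input constraints of nonlinear systems," *Optimal Control Applications and Methods*, vol. 37, pp. 3–33, 2016.

[5] P. Malisani, "Interior point methods in optimal control problems of affine systems: Convergence results and solving algorithms," *SIAM Journal on Control and Optimization*, vol. 61, pp. 3390–3414, 2023.

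[6] P. Malisani, "Interior point methods in optimal control," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 30, art. 59, 2024; arXiv:2309.01425.

[7] A. Schiela, "Barrier methods for optimal control problems with state constraints," *SIAM Journal on Optimization*, vol. 20, pp. 1002–1031, 2009.

[8] B. Azmi and A. De Marchi, "Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints," arXiv:2609.13813, 2026.

[9] A. V. Dmitruk and N. P. Osmolovskii, "Local minimum principle for an optimal control problem with a nonregular mixed constraint," arXiv:2202.01707, 2022.

[10] J. Becerril and K. Cortez, "Nondegeneracy conditions for control problems with nonregular mixed constraints," arXiv:2608.13834, 2026.

[11] J. Hauser and A. Saccon, "A barrier function method for the optimization of trajectory functionals with constraints," *Proc. 45th IEEE Conference on Decision and Control*, 2006.

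[12] I. Ekeland, "On the variational principle," *Journal of Mathematical Analysis and Applications*, vol. 47, pp. 324–353, 1974.

[13] F. H. Clarke and R. B. Vinter, "Regularity properties of solutions to the basic problem in the calculus of variations," *Transactions of the American Mathematical Society*, vol. 289, pp. 73–98, 1985.

[14] I. Bihari, "A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 7, pp. 81–94, 1956.

[15] W. Esterhuizen and J. Lévine, "Barriers in nonlinear control systems with mixed constraints," arXiv:1508.01708, 2015.

[16] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*. Birkhäuser, 1990.

## APPENDIX

### A. Proof of Proposition 1

By (O), the number $\beta$ in (3) exists. It satisfies $\gamma(\beta)\ge P_0\ge\gamma(\alpha)$, so $\delta\le\beta\le\alpha$. The function $\gamma_\delta$ is positive, decreasing, convex and $C^1$, with $|\gamma_\delta'|\le|\gamma'(\delta)|$.

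*1) Needle variations:* Let $U_0$ be a countable dense subset of $U$. For $w\in U_0$, set $F_w(s)=\sum_i\gamma_\delta(g_i(s,x^v(s),w))$. Almost every $t\in(0,1)$ satisfies $\sigma^v(t)\ge\alpha$ and is a Lebesgue point of $\Gamma_\delta^v$ and of every $F_w$. Fix such a $t$.

Let $v_h$ equal $w$ on $[t,t+h]$ and $v$ elsewhere. The trajectory is unchanged before $t$. By (2), $J$ increases by at most $\Lambda h$, and on $[t,t+h]$,

$$\Gamma_\delta^{v_h}\le F_w+N|\gamma'(\delta)|\Lambda h.$$

After $t+h$, (2) and convexity give

$$\gamma_\delta(g_i^{v_h})\le\gamma_\delta(g_i^v-\Lambda h)\le\gamma_\delta(g_i^v)+\Lambda h\,|\gamma_\delta'(g_i^v-\Lambda h)|.$$

Inserting these bounds in (4),

$$0\le(\Lambda+\kappa)h+\epsilon\int_t^{t+h}(F_w-\Gamma_\delta^v)\,ds+\epsilon\Lambda h\int_{t+h}^1\sum_i|\gamma_\delta'(g_i^v-\Lambda h)|\,ds+O(h^2).$$

Divide by $\epsilon h$ and let $h\downarrow0$, using dominated convergence. Then take the infimum over $w\in U_0$. By continuity in $w$,

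$$\inf_{w\in U_0}F_w(t)\le N\gamma_\delta(\sigma^v(t))\le N\gamma(\alpha).$$

We obtain, for almost every $t$,

$$\Gamma_\delta^v(t)\le P(t)\triangleq P_0+\Lambda\int_t^1\sum_i|\gamma_\delta'(g_i^v(s))|\,ds. \tag{13}$$

*2) Integration of (13):* For $s\le1$ and $p\ge\gamma_\delta(s)$, we claim that

$$|\gamma_\delta'(s)|\le\omega(p)\gamma_\delta(s). \tag{14}$$

For $s\ge\delta$ this is the definition of $\omega$. For $s<\delta$ we have $\gamma(\delta)\le\gamma_\delta(s)\le p$, so $|\gamma_\delta'(s)|=|\gamma'(\delta)|\le\omega(p)\gamma(\delta)\le\omega(p)\gamma_\delta(s)$.

By (13), inequality (14) applies with $s=g_i^v(t)$ and $p=P(t)$. The function $P$ is Lipschitz, so almost everywhere

$$-\frac{d}{dt}H(P(t))=\frac{\Lambda\sum_i|\gamma_\delta'(g_i^v(t))|}{\omega(P(t))}\le\Lambda\Gamma_\delta^v(t).$$

Integrating from $t$ to $1$ gives $H(P(t))\le H(P_0)+\Lambda M=H(\gamma(\beta))$. Therefore

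$$\gamma_\delta(g_i^v(t))\le P(t)\le\gamma(\beta)=\gamma_\delta(\beta)\quad\text{a.e.}$$

Since $\gamma_\delta$ is strictly decreasing, $g_i^v\ge\beta$ a.e. ∎

### B. Proof of sufficiency in Theorem 3

Since $|\gamma'(r)|\ge|\gamma'(r^\theta)|$, condition (a) implies that $\gamma$ is a barrier. The cost of $u$ is finite, so $g_i^u>0$ a.e. and $\Gamma^u\in L^1$.

*1) A lower bound on $\sigma^u$:* As in [5], [7], we first bound the derivative of the penalty in $L^1$. For small $\lambda$, $K_\epsilon(u_\lambda)\ge K_\epsilon(u)$. With (9), this gives

$$\sum_i\int_0^1\frac{\gamma(g_i^u)-\gamma\big(g_i^u+\lambda(c-g_i^u)\big)}{\lambda}\,dt\le\frac{C_0}{\epsilon}.$$

By convexity, each integrand is at least $-\gamma(c)$. Fatou's lemma yields

$$\sum_i\int_0^1|\gamma'(g_i^u)|(c-g_i^u)\,dt\le C_0/\epsilon.$$

Considering $s\le c/2$ and $s>c/2$ separately shows that $\frac c2|\gamma'(s)|\le|\gamma'(s)|(c-s)+|\gamma'(c/2)|$ on $(0,1]$. Hence

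$$\int_0^1|\gamma'(\sigma^u)|\,dt\le\sum_i\int_0^1|\gamma'(g_i^u)|\,dt\le M_1\triangleq\frac2c\Big(\frac{C_0}{\epsilon}+N|\gamma'(c/2)|\Big).$$

Let $a=\min\sigma^u\ge0$. If $a\le1/2$, apply (6) with $\zeta=|\gamma'|$, extended by $+\infty$ on $(-\infty,0]$. Condition (a) excludes $a=0$. For $\theta=1$, evaluating the integral in (6) also gives

$$\gamma(a)\le\gamma(1/2)+2L^2M_1, \tag{15}$$

and this inequality is trivial if $a>1/2$.

*2) A pointwise bound on the penalty:* Let $t\in(0,1)$ be a Lebesgue point of $\Gamma^u$, and let $w$ attain the maximum defining $\sigma^u(t)$. Fix $\eta\in(0,c/(2\Lambda)]$ and put $h=\eta\lambda$. Let $v_\lambda$ equal $w$ on $[t,t+h]$ and $u_\lambda$ elsewhere.

Then $v_\lambda\to u$ in $L^1$. Dominated convergence and Gronwall's lemma give $x^{v_\lambda}\to x^u$ uniformly. On $[t,t+h]$, Assumption 2 therefore gives $g_i^{v_\lambda}\ge a-o(1)$, so that $\Gamma^{v_\lambda}\le N\gamma(a)+o(1)$.

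Outside this interval, (2) and (9) give

$$g_i^{v_\lambda}\ge g_i^{u_\lambda}-\Lambda h\ge(1-\lambda)g_i^u+\lambda c/2.$$

By convexity and positivity of $\gamma$, it follows that $\Gamma^{v_\lambda}\le\Gamma^u+\lambda N\gamma(c/2)$ there. Finally, $J(v_\lambda)\le J(u)+C_0\lambda+\Lambda h$. Local optimality now gives

$$0\le C_0\lambda+\Lambda h+\epsilon\Big[\lambda N\gamma(c/2)+hN\gamma(a)-\int_t^{t+h}\Gamma^uds\Big]+o(h).$$

Dividing by $\epsilon h$ and letting $\lambda\downarrow0$,

$$\Gamma^u(t)\le N\gamma(a)+\frac\Lambda\epsilon+\frac1\eta\Big(\frac{C_0}{\epsilon}+N\gamma(c/2)\Big).$$

Since $\gamma$ is a barrier, $u$ is strictly interior. For $\theta=1$, the choice $\eta=c/(2\Lambda)$ and (15) give the stated bound. ∎

*Remark:* The proof of interiority also applies when each constraint has its own penalty $\gamma_i$, provided that $\int_0^1\min_i|\gamma_i'(r^\theta)|dr=\infty$. One takes $\zeta=\min_i|\gamma_i'|$ in (6) and replaces the terms with a factor $N$ by the corresponding sums over $i$.

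### C. Proof of Corollary 1

Let $R:\mathbb R^k\to L^\infty$ be a linear right inverse of $v\mapsto\Psi'(x^u(1))z^v(1)$. Set $u_{\lambda,\xi}=u+\lambda v_0+R\xi$ for $|\xi|\le\varrho\lambda$. Fix $\varrho>0$ small enough. By (10) and a first order expansion, these controls satisfy (9) for small $\lambda$, with constants independent of $\xi$. Also, uniformly in $\xi$,

$$\Psi(x^{u_{\lambda,\xi}}(1))=\xi+o(\lambda).$$

Replace $u_{\lambda,\xi}$ by a value $w\in U$ on $[t,t+h]$, with $0\le h\le\eta\lambda$, and let $\Phi(\xi)$ be the resulting value of $\Psi(x(1))$. This replacement changes $\Psi(x(1))$ by at most $C_1h$, for a constant $C_1$ independent of $\lambda$ and $\xi$. Choose $\eta\in(0,c/(2\Lambda)]$ with $C_1\eta\le\varrho/2$.

For small $\lambda$, the continuous map $\xi\mapsto\xi-\Phi(\xi)$ sends the ball $|\xi|\le\varrho\lambda$ into itself. Brouwer's theorem gives $\xi$ with $\Phi(\xi)=0$. Taking $h=0$ provides the comparison controls for step 1 of Appendix B, and taking $h=\eta\lambda$ provides those for step 2. All of them satisfy the terminal constraint, so both steps apply. ∎
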